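# Universal Prediction of Individual Sequences with a Finite Quantum Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classical predictor with $K$ states, deterministic or randomized, has asymptotic regret $\Omega(1/K)$ under the 0–1, square-error and self-information losses. We show that this limit disappears when the memory contains a qubit. For the 0–1 loss, the optimal regret of a $K$-dimensional quantum memory on individual sequences lies between $\exp(-O(K))$ and $\exp(-K^{\Omega(1)})$. On sequences of length $T$, cumulative regret $T^{1/2+\delta}$ is attained with a constant number of qubits and $O(\log\log T)$ bits. This is optimal up to a constant factor among time-invariant machines, whereas a classical machine needs $\Omega(\log T)$ bits even if it is time-varying. For every bounded loss on binary sequences, the required dimension is governed, up to polylogarithmic factors, by the number of levels needed to quantize the prediction. The square-error and self-information regrets are therefore $K^{-2}$ up to such factors. Finally, 0–1 regret $\epsilon$ against all $S$-state predictors takes $\Theta(S\log S+\log\log(1/\epsilon))$ qubits.**

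***Index Terms*—Expert advice, finite-state prediction, individual sequences, quantum automata, rational approximation, universal prediction.**

## I. Introduction

A sequential predictor can guess the bits of any sequence of length $T$ with only $O(\sqrt T)$ more expected errors than the better constant guess [2]. Similar guarantees hold for other losses and for comparison with all finite-state predictors [3]. The standard schemes keep counts, so their memory grows as the regret shrinks.

Meron and Feder [1] asked what can be achieved with a memory of $K$ states. For the 0–1 loss they showed that a saturated counter is the best deterministic machine, with regret $1/(2K)$. For the square-error and self-information losses they analyzed a randomized machine with regret of order $1/K$, up to a logarithm in the second case. No randomized machine beats the order $1/K$, even on Bernoulli sources [4], [5].

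The memory has two tasks in this problem. It holds the current prediction, and it accumulates the evidence for changing it. For regret $\epsilon$, the first task takes two states under the 0–1 loss and about $\epsilon^{-1/2}$ states under the other two losses. The second task raises the cost to $1/\epsilon$.

We ask whether this second cost is intrinsic to universal prediction, and show that it is not. We keep the game of [1], but allow the memory to be any quantum system with $K$ distinguishable states. Our results are the following.

1) For the 0–1 loss, cumulative regret $T^{1/2+\delta}$ on all sequences of length $T$ takes $\Theta(\log\log T)$ qubits of total memory (Theorems 1 and 2). This is exponentially less than any classical algorithm needs.

2) For every bounded loss on binary sequences, one qubit reduces the cost of accumulating evidence to a factor $(\log\frac1\epsilon)^{O(1)}$ in the number of states (Theorem 3). The optimal square-error and self-information regrets become $K^{-2}$, up to logarithmic factors.

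3) Regret $\epsilon$ against any $N$ experts is attained with one qubit and $O(\log N+\log\log\frac1\epsilon)$ bits (Theorem 4). This determines, up to constant factors, the memory needed to compete with Markov and finite-state predictors.

Section II defines the model and Section III reviews earlier work. Section IV treats the 0–1 loss. Section V treats general losses and comparison classes, and Section VI concludes.

## II. Definitions and Notation

A *$K$-state quantum predictor* $U$ has memory $\mathbb C^K$ and an initial density operator. At time $t$ it applies a measurement with finitely many outcomes (a quantum instrument) to the memory. The outcome is its prediction $b_t$. It then sees $x_t$, suffers the loss $\ell(b_t,x_t)$, and applies a quantum channel that depends only on $(b_t,x_t)$. This is essentially the model of [12].

Unless stated otherwise, the operations do not depend on $t$, so the machine has no clock. All classical memory is counted: a machine with $k$ qubits and $K'$ classical states has $K=2^kK'$. The case $k=0$ gives the randomized machines of [1]. As there, the sequence is fixed in advance and the description of the transition rules is not charged to the memory. All operations are noiseless.

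For an interval of time $I$, let $\mathcal L^*(I)$ be the least loss on $I$ in the comparison class. If the reference predictors have states, we also minimize over the state at the start of $I$. Then $\mathcal L^*(I)\ge\sum_k\mathcal L^*(I_k)$ for any partition of $I$ into intervals $I_k$. The regret and the asymptotic regret are

$$R_n(U)=\frac1n\sup_{x_1^n}\Big(\mathbb E\sum_{t=1}^n\ell(b_t,x_t)-\mathcal L^*([1,n])\Big),\qquad R(U)=\limsup_{n\to\infty}R_n(U).$$

We call $nR_n(U)$ the *cumulative regret*. Let $K_q(\epsilon)$ be the least $K$ for which some quantum predictor has $R(U)\le\epsilon$. The comparison class consists of the constant predictors unless another is named. We write $\log=\log_2$ and $y^+=\max(y,0)$.

*Lemma 1:* Let the loss take values in $[0,1]$, let $T$ be large, and suppose that $nR_n(U)\le\Lambda$ for all $n\le T$, where $\Lambda\ge0$. Let $U'$ run $U$, returning to the initial state with probability $4\ln T/T$ after each symbol. Then $R(U')\le(4\Lambda\ln T+1)/T$.

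*Proof:* The restarts divide $[1,n]$ into at most $1+4n\ln T/T$ runs on average. Each run of length at most $T$ contributes at most $\Lambda$. A given instant lies in a longer run with probability at most $2(1-4\ln T/T)^{\lfloor T/2\rfloor}\le1/T$. □

## III. Previous Results

### A. Classical Machines

Let $p>1/2$. By the Hellman–Cover theorem [4], every randomized $K$-state machine has asymptotic 0–1 regret at least

$$\frac{2p-1}{1+(p/(1-p))^{K-1}}$$

on one of the sources Bernoulli$(p)$ and Bernoulli$(1-p)$. Taking $2p-1=1/K$ gives $R(U)\ge1/(9K)$.

The Leighton–Rivest bound [5] gives $R(U)=\Omega(1/K)$ for the square-error loss and, by Pinsker's inequality, for the self-information loss. Rajwan and Feder [6] observed that quantization alone costs $\Omega(K^{-2})$. They attained this order on Bernoulli sources using a time-varying machine. See [7], [8] for later work.

Time variation does not remove the need for memory when the regret is near $\sqrt T$. Braverman, Garg and Zamir [9] proved the following for every constant $c>1/3$. A read-once branching program that distinguishes, with probability $2/3$, between $T$ tosses of the coins $\frac12\pm T^{-c}$ has width $T^{\Omega(1)}$.

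Suppose that a time-varying randomized $K$-state predictor has cumulative 0–1 regret $T^{2/3-\delta}$. On the coins $\frac12\pm T^{-1/3-\delta/2}$, its prediction at a uniformly random time identifies the coin except with probability $T^{-\delta/2}/2$. Fixing the random choices gives such a branching program, of width $\max(K,2)$. Hence $\log K=\Omega(\log T)$.

For $N$ experts, Peng and Rubinstein [10] attain cumulative regret $\tilde O(\sqrt{NT})$ with $\mathrm{polylog}(NT)$ bits.

### B. Quantum Machines

The closest earlier work is that of Aaronson and Drucker [11]. They used a rotating qubit as an analog counter to distinguish two given coins, however close, with a constant number of states. They also showed that the acceptance probability of a quantum automaton is a rational function of the bias. We use both ideas. Their machine is tuned to two known i.i.d. sources. On an individual sequence the right scale of rotation is unknown and changes with time, and a rotation that wraps around reports the wrong sign.

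Cifuentes *et al.* [12] showed that quantum memory does not change the finite-state predictability of a sequence. That quantity is a limit in which the memory tends to infinity and the machine is tuned to the sequence. Quantum savings in space are known for other online problems, for example [13], [14]. We know of no earlier quantum saving in memory for the problem of [1].

Several further tools are borrowed. Small random sets of rotation angles come from Ambainis and Freivalds [15], and our dimension bounds use an argument of Nayak [16]. Betting with negligible worst-case loss is studied in [17]. The random choice of a time scale in Section V is related to arguments in [18], [19].

## IV. Quantum Finite-Memory Prediction for the 0–1 Loss

*Theorem 1:* For every $\delta\in(0,\frac12]$ and all sufficiently large $T$, there is a time-invariant predictor with $O(1/\delta)$ qubits and $(\log T)^{O(1/\delta^2)}$ classical states whose cumulative 0–1 regret is at most $T^{1/2+\delta}$ on every binary sequence of length $n\le T$.

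Put $u_t=2x_t-1$. If the machine predicts 1 with probability $p_t$, its cumulative regret against the constant $v\in\{0,1\}$ is

$$\mathbb E\sum_t(v-p_t)u_t.\tag{1}$$

We allow any fixed *stream* $u_1,\dots,u_n\in[-1,1]$, so the theorem also covers two experts with arbitrary losses in $[0,1]$. Write $u(I)=\sum_{t\in I}u_t$.

We first outline the proof. A qubit integrates the stream, and its measurements drive a small saturated counter. Detectors decide when to measure it, so that it does not wrap around. Every measurement adds noise, and hence regret. However, measurements are frequent only if the stream has many block sums much larger than those of a random walk. A second machine bets on such blocks and wins back the cost of the noise.

### A. Blocks, Probes and Detectors

Fix $\eta\in(0,\frac14]$ and put

$$\rho=\lceil(\ln T)^{3/\eta}\rceil,\qquad\beta=\rho^{1/2+\eta},\qquad D=\lceil6\rho\ln T\rceil,\qquad h=\lfloor\log_\rho T\rfloor .$$

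We assume that $T$ exceeds a constant depending only on $\eta$. Then $\rho\ge\ln^{12}T$, $D\le\rho^{1+\eta}$ and $h\le\ln T$. We use Chernoff's bound in the following form: a sum of independent indicators with mean $\mu$ exceeds $2\mu+6\ln T$ with probability at most $T^{-6}$.

Since the machine has no clock, it divides time at random. After each symbol it draws an independent integer height, which is at least $i$ with probability $\rho^{-i}$. The height is used in that transition and is not stored. An instant of height at least $i$ is a *cut of level $i$*. These cuts are the right endpoints of the *blocks of level $i$*, for $0\le i\le h$.

Blocks of level 0 are single instants. The *children* of a block are the blocks of the next lower level inside it. In the analysis we treat time $n$ as a cut of every level, which changes no prediction.

Call this partition *regular* if

- every block has at most $D$ children;
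- every block of level $i$ has length at most $\beta\rho^i$;
- there are at most $D$ blocks of level $h$.

For a given level and starting time, the first two conditions fail with probabilities at most $(1-1/\rho)^D\le T^{-6}$ and $e^{1-\beta}\le T^{-6}$. The third fails with probability at most $T^{-6}$ by Chernoff's bound. So the partition is regular except with probability $T^{-4}$. **Lemmas 3–7 are conditional on a fixed regular partition.**

All quantum operations take place in *probes*. A probe draws a frequency $\omega$ from a finite distribution, stores it, and prepares $(|0\rangle+|1\rangle)/\sqrt2$. At each instant of an interval $I$ it rotates this vector in the real plane by $\omega u_t/2$. It then measures the qubit, obtaining $\xi\in\{\pm1\}$ with

$$\mathbb E\xi=\mathbb E\sin(\omega y),\qquad y=u(I).$$

Let $[y]_\nu$ denote $y$ clipped to $[-\nu,\nu]$.

*Lemma 2:* For $\nu,\lambda\in[1,T]$ there are two probes, each using at most $\rho^3$ frequencies:

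a) a *clipping probe*, with $|2\nu\ln T\cdot\mathbb E\xi-[y]_\nu|\le\nu/D$ for all $|y|\le T$;

b) a *linear probe*, with $|4\lambda\,\mathbb E\xi-y|\le T^{-4}$ for all $|y|\le\lambda$.

The proof is in Appendix I.

Now fix levels $a<j\le h$ and thresholds $\nu_l=\nu_a\beta^{l-a}\in[1,T]$ for $a\le l\le j$. On a block $V$ of level $l\in(a,j]$, a *detector* applies the clipping probe with $\nu=\nu_{l-1}$ to each child and adds the outcomes. It reports

$$d^\pm(V)=(\pm Z(V)-\nu_l/2)^+,\qquad\text{where }Z(V)=2\nu_{l-1}\ln T\sum\xi .$$

Put $d=d^++d^-$. A detector needs one qubit and $\rho^{O(1)}$ states. Its running sum is capped at $\pm D$, which matters only on irregular partitions.

For the analysis we generate $Z(V)$ independently for all blocks of levels $a+1,\dots,j$, although a machine observes only some of them. Sums of $d$ or $d^\pm$ range over these levels. Define also

$$H(I)=\sum_{V\subseteq I,\ \text{level }a}(|u(V)|-\nu_a)^+,\qquad u^+(I)=\sum_{V\subseteq I,\ \text{level }a}u(V)^+ .$$

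*Lemma 3:* Except with probability $T^{-4}$, every block $V$ of level $l\in[a,j]$ satisfies

$$\pm u(V)\le\nu_l+\sum_{V'\subseteq V}d^\pm(V')+H(V),\tag{2}$$

and, if $l>a$,

$$d^+(V)\le u^+(V),\qquad d(V)\le D\nu_{l-1},\tag{3}$$

$$d(V)\le(|u(V)|-\nu_l/4)^++\sum_{V'\text{ child of }V}(|u(V')|-\nu_{l-1})^+.\tag{4}$$

*Proof:* Let $\hat u(V)$ be the sum of $[u(V')]_{\nu_{l-1}}$ over the children $V'$ of $V$. By Lemma 2 and Hoeffding's inequality, except with probability $2T^{-6}$,

$$|Z(V)-\hat u(V)|\le\nu_{l-1}\big(1+2\ln T\sqrt{12D\ln T}\big)\le\nu_l/4 .$$

The last step uses $\rho^\eta\ge\ln^3T$. A union bound over at most $hT$ blocks gives

$$(\pm\hat u(V)-\nu_l)^+\le d^\pm(V)\le(\pm\hat u(V)-\nu_l/4)^+$$

for all $V$. The upper bound implies (3) and (4). The lower bound implies

$$(\pm u(V)-\nu_l)^+\le d^\pm(V)+\sum_{V'\text{ child of }V}(\pm u(V')-\nu_{l-1})^+ .$$

Iterating down to level $a$ gives (2). □

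### B. Deciding When to Measure

For the rest of the construction let $\eta=\delta/4\le1/8$. Let $r$ be the least even integer with $r\eta\ge4$, and put

$$\kappa=\rho^\eta,\qquad\mu_i=4D^r(\kappa\beta)^i .$$

The *activity* of the stream in an interval $I$ is

$$X(I)=\sum_{i=0}^h\ \sum_{V\subseteq I,\ \text{level }i}(|u(V)|-\mu_i/4)^+ .$$

Write $X=X([1,n])$.

A *timer* has integer parameters $j,s\in[1,h]$. It uses

$$a=\max(j-2s,0),\qquad\nu_l=\kappa^{j-l}\mu_l,\qquad q=\rho^2\kappa^s\mu_j,\qquad\lambda=\rho q .$$

The thresholds $\nu_l$ have ratio $\beta$, and $1\le\mu_l\le\nu_l\le\mu_j\le\lambda\le T$ for $a\le l\le j$.

Split the levels $a+1,\dots,j$ into at most $\lceil4/\eta\rceil$ bands, each consisting of at most $g=\lceil\eta s/2\rceil$ consecutive levels. Each band has one detector. At the start of every block of the band's highest level, the detector chooses a level of the band uniformly. It works at that level until this block ends.

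On finishing a block $V$, a detector produces a *tick* with probability $\min(1,d(V)/q)$. Every cut of level $j$ is also a tick. The ticks are the right endpoints of a partition of $[1,n]$ into *segments*.

*Lemma 4:* Except with probability $3T^{-4}$, both of the following hold.

a) Every segment $I$ has $|u(I)|\le\lambda/4+H(I)$.

b) Every interval $I$ contains at most $\rho+4X(I)/q$ ticks other than cuts of level $j$.

*Proof:* Condition on values $Z(V)$ for which the conclusions of Lemma 3 hold. Fix an interval $I$, a band, and a block $Y$ of the band's highest level. For a level $l$ of the band, let $P_l$ be the sum of $d(V)/q$ over the blocks $V\subseteq I\cap Y$ of level $l$. By (3),

$$P_l\le D^g\mu_j/q\le\rho^{\eta s+2}\mu_j/q=1 .$$

The probability that no block of this band inside $I\cap Y$ produces a tick is at most the average over $l$ of $e^{-P_l}\le1-P_l/2$. This average is at most $\exp(-\sum_lP_l/(2h))$.

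These events are independent for different bands and different $Y$. By a union bound over intervals, except with probability $T^{-4}$, every interval $I$ without ticks satisfies

$$\sum_{V\subseteq I}d(V)\le12hq\ln T.\tag{5}$$

A segment $I$ is a union of level-$a$ blocks within one level-$j$ block. Remove its last level-$a$ block. The remainder has no tick, and it splits into at most $2D$ blocks of each level $a,\dots,j-1$. Applying (2) to all these pieces, and then (5), gives

$$|u(I)|\le\nu_a+2D\sum_{l=a}^{j-1}\nu_l+12hq\ln T+H(I)\le\lambda/4+H(I).$$

For b), inequality (4) gives $\sum_{V\subseteq I}d(V)\le2X(I)$. At most $h$ further blocks end in $I$ without lying in $I$. The number of detector ticks is dominated by the number obtained when every block is tested. By Chernoff's bound it is at most $h+4X(I)/q+6\ln T$ for all $I$, except with probability $T^{-4}$. □

### C. A Saturated Counter Driven by a Qubit

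Take a timer, an integer $m\ge16$ and an offset $\theta\in[0,\lambda/4]$. The counter holds an integer $c\in[-M,M]$, where $M=\lceil6m\ln T\rceil$, and starts at $-M$. Its output is

$$w(c)=\frac{e^{c/m}}{1+e^{c/m}} .$$

On each segment $I$ it applies the linear probe to $u(I)-\theta$, using a qubit of its own. The offset is one extra rotation at the tick. It then replaces $c$ by $c'=[c+\xi]_M$. Define

$$\psi(c)=w(c)(1-w(c)),\qquad\Phi_v(c)=m\ln(1+e^{c/m})-vc\quad(v=0,1).$$

The function $\psi$ is even and decreases with $|c|$, and $|(\ln\psi)'|\le1/m$. On $[-M,M]$ we have $0\le\Phi_v\le M+m$.

*Lemma 5:* Condition on ticks satisfying Lemma 4. If the counter holds $c$ during a segment $I$, then for $v\in\{0,1\}$,

$$(v-w(c))\,u(I)\le4\lambda\,\mathbb E[\Phi_v(c)-\Phi_v(c')]+\frac{4\lambda}m\psi(c)+\theta\,(v-w(c))+10H(I)+T^{-3}.$$

*Proof:* We have $\Phi_v'=w-v$ and $\Phi_v''=\psi/m$. Saturation increases $\Phi_v$ by at most $e^{-M/m}\le T^{-6}$. Taylor's theorem therefore gives

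$$(v-w(c))\,\xi\le\Phi_v(c)-\Phi_v(c')+\psi(c)/m+T^{-6}.$$

It remains to show that $4\lambda\,\mathbb E\xi$ is within $T^{-4}+10H(I)$ of $u(I)-\theta$. If $|u(I)-\theta|\le\lambda$, this is Lemma 2. Otherwise Lemma 4a) forces $H(I)>\lambda/2$, and the difference is at most $4\lambda+\lambda/2+H(I)\le10H(I)$. □

### D. Betting on the Activity

*Lemma 6:* There is a machine, called the *gambler*, with $O(1/\eta)$ qubits and $\rho^{O(1/\eta)}$ classical states, that outputs $z_t\in[-1,1]$ before seeing $u_t$ and satisfies, for every stream,

$$\mathbb E\sum_tz_tu_t\ge X/\rho-2 .$$

*Proof:* Define

$$X_{i,s}=\sum_{W\text{ of level }i}\big(|u(W)|-\kappa^{s-1}\mu_i/4\big)^+,\qquad X_s=\sum_{i=0}^hX_{i,s},$$

with $X_{i,s}=0$ for $i<0$. Then $X_1=X$. Also $X_{i,s}=0$ for $i\le r$, since those blocks have length at most $D^r$.

Fix $i\in(r,h]$ and a power of two $s\in[1,h]$. Run the counter with timer parameters $j=i-r$ and $s$, and with $m=\rho^{r/2}$ and $\theta=4\lambda/m$. Mark the level-$i$ blocks $W$ with $u(W)>\kappa^{s-1}\mu_i/4$. Each is a union of segments, whose number $\tau(W)$ is at most $D^r+\rho+4X(W)/q$ by Lemma 4.

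Sum Lemma 5 over all segments, taking $v=1$ in marked blocks and $v=0$ elsewhere. The quantity $\theta(\psi+v-w)$ is at most $\theta$ when $v=1$, and at most 0 when $v=0$. Since $\Phi_1(c)=\Phi_0(c)-c$, the potential differences total at most $\Phi_0(-M)\le mT^{-6}$, plus $2M$ for each marked block. Writing $w_t$ for the output at time $t$, we obtain

$$\mathbb E\sum_tw_tu_t\ge\sum_{W\text{ marked}}\Big(u(W)-8\lambda M-\frac{4\lambda}m(D^r+\rho)\Big)-\frac{16\rho}mX-10H([1,n])-1 .$$

The final term covers the small errors and the failure probability in Lemma 4. The charge for one marked block is

$$8\lambda M+\frac{4\lambda}m(D^r+\rho)\le9\lambda\rho^{r/2+r\eta}=9\rho^{3-r\eta}\kappa^s\mu_i\le\kappa^{s-1}\mu_i/4 .$$

Moreover, $H([1,n])\le X_{i-r-2s,\,2s}$. Indeed, either $a=0$ and $H$ vanishes, or $a=j-2s$ and $\nu_a=\kappa^{2s}\mu_a$.

Consider also the same machine run on $-u$, with output $-w_t$. The expected gains of these two machines add up to at least

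$$X_{i,s}-20X_{i-r-2s,\,2s}-X/\rho^2-2.\tag{6}$$

Thus what the machines with parameter $s$ lose through wrap-around is won, up to a constant factor, by those with parameter $2s$.

The gambler initially chooses one triple $(i,s,\text{sign})$, with probability proportional to $s^5$, and runs only that machine. The total weight is at most $4h^6$. The sum over $i$ of the first two terms of (6) is at least $X_s-20X_{2s}$. For the largest $s$ it equals $X_s$, because then $2s>h$. Since $2^5>20$, the weighted sum over $s$ is at least $X_1=X$.

The expected gain is therefore at least $X/(4h^6)-X/\rho^2-2\ge X/\rho-2$. The memory consists of the triple, one timer and one counter. □

### E. Proof of Theorem 1

The predictor runs a main counter with $j=s=h$, $m=\rho^4$ and $\theta=0$. Here $a=0$, so $H$ vanishes. Below, $q$, $\lambda$, $M$ and $\psi$ refer to this counter, and $c_t$ is its value at time $t$.

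Initially the predictor draws $G$ uniformly from $\{0,\dots,2M-1\}$. It feeds the gambler the stream $u_t'=u_t\mathbf 1\{|c_t|\le G\}$, and predicts 1 with probability

$$p_t=w(c_t)+\psi(G)\,z_t\,\mathbf 1\{|c_t|\le G\}.$$

This lies in $[0,1]$, because $\psi(G)\le\psi(c_t)$ when $|c_t|\le G$. The two machines share the partition and otherwise use independent randomness. The total memory is $O(1/\eta)$ qubits and $\rho^{O(1/\eta)}$ classical states, as required.

Condition on a regular partition and on main ticks satisfying Lemma 4. The excluded events add at most $4T^{-3}$ to the regret. Let $\Psi$ be the sum of $\psi(c)$ over the main segments. By Lemma 5,

$$\mathbb E\sum_t(v-w(c_t))u_t\le4\lambda(M+m)+\frac{4q}{\rho^3}\,\mathbb E\Psi+1.\tag{7}$$

Now condition also on $G$ and on the trajectory of the main counter. That trajectory does not depend on the gambler, so Lemma 6 applies to $u'$.

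Suppose that the set $\{t:|c_t|\le G\}$ consists of $\tau_G$ segments, forming $k_G$ maximal intervals. On each of these intervals $u'=u$. By Lemma 4b) and regularity, such an interval $I$ has at most $2D+4X(I)/q$ segments. Hence the activity of $u'$ is at least

$$\tfrac q4(\tau_G-2Dk_G).$$

Every maximal interval that does not start at time 1 begins with a segment on which $|c|=G$. Also, $\sum_{G=|c|}^{2M-1}\psi(G)\ge m\psi(c)/3$ for $|c|\le M$. Consequently

$$\sum_G\psi(G)k_G\le M+\Psi,\qquad\sum_G\psi(G)\tau_G\ge m\Psi/3 .$$

Averaging Lemma 6 over $G$ and the trajectory gives

$$\mathbb E\sum_t\psi(G)z_tu_t'\ge\frac q{8M\rho}\Big[\Big(\frac m3-2D\Big)\mathbb E\Psi-2DM\Big]-1\ge\frac q{\rho^2}\,\mathbb E\Psi-qD.\tag{8}$$

The regret (1) is the left side of (7) minus the left side of (8). The resulting coefficient of $\mathbb E\Psi$ is negative, so the regret is at most

$$4\lambda(M+m)+qD+2\le\rho^6q\le4\rho^8D^r\,T^{1/2+3\eta}\le T^{1/2+\delta}.\qquad\square$$

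### F. Lower Bound

We use Newman's theorem [20]. For $k\ge5$, a real rational function whose numerator and denominator have degree at most $k$ differs from $|y|$ by at least $\frac12e^{-9\sqrt k}$ somewhere on $[-1,1]$.

*Theorem 2:* For the 0–1 loss, every $K$-state quantum predictor with $K\ge2$ has $R(U)\ge\frac14e^{-11K}$. If its cumulative regret at length $T$ is at most $T^{1-c}$, for a constant $c>0$, then $\log K\ge\log\log T-O(1)$.

*Proof:* Let the input be Bernoulli$(p)$, and put $y=2p-1$. The average memory state evolves by a linear map $\mathcal T_y$ on the $K^2$-dimensional real space of Hermitian matrices. This map is affine in $y$.

Let $f_t(y)$ be the probability of predicting 1 at time $t$. For $0<\alpha<1$, the function

$$F_\alpha(y)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}f_t(y)$$

is a fixed linear functional of $(\mathrm{id}-\alpha\mathcal T_y)^{-1}$. By Cramer's rule, $y(2F_\alpha(y)-1)$ is rational of degree at most $K^2+1$.

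The error probability at time $t$ exceeds $\min(p,1-p)$ by $\frac12(|y|-y(2f_t(y)-1))\ge0$. The first $n$ of these quantities sum to at most $nR_n(U)$. Summation by parts gives, for all $y\in[-1,1]$,

$$0\le|y|-y(2F_\alpha(y)-1)\le2(1-\alpha)^2\sum_{n\ge1}\alpha^{n-1}nR_n(U).$$

As $\alpha\to1$, the upper limit of the right side is at most $2R(U)$. Newman's theorem gives the first claim.

Appending a fair bit shows that $nR_n(U)$ is nondecreasing in $n$. The second claim now follows from the first and Lemma 1. □

Thus, for fixed $\delta<1/6$, cumulative regret $T^{1/2+\delta}$ takes $\Theta(\log\log T)$ qubits. By Section III-A and the counter of [1], it takes $\Theta(\log T)$ classical bits.

## V. Probability Assignment, Estimation and General Losses

### A. Competing with Constant Predictors and with Experts

For binary outcomes put $\ell(b,p)=p\ell(b,1)+(1-p)\ell(b,0)$. Call $b$ *$\epsilon$-good for $p$* if $\ell(b,p)\le\inf_{b'}\ell(b',p)+\epsilon$. Let $N(\epsilon)$ be the least size of a set of predictions that contains an $\epsilon$-good one for every $p\in[0,1]$. This is the number of quantization levels needed when $p$ is known.

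*Theorem 3:* For every loss on binary outcomes with values in $[0,1]$, and every $\epsilon\le1/4$,

$$\tfrac12N(2\epsilon)\le K_q(\epsilon)\le N(\epsilon/2)\,\big(\log\tfrac1\epsilon\big)^{O(1)}.$$

The upper bound uses a single qubit.

For general classes, consider a set $E$ of $N$ experts, over any input alphabet. Expert $e$ predicts $f(e)$ and, after the input $x$, becomes $g(e,x)\in E$. The comparison is with the best initial expert. Ordinary expert advice is the case in which $x_t$ is the vector of losses and $f(e)=g(e,x)=e$. For a class of finite-state predictors, $E$ consists of the pairs (machine, current state).

*Theorem 4:* For any such set of $N$ experts, any loss with values in $[0,1]$ and any $\epsilon\le1/4$, asymptotic regret $\epsilon$ is attained with one qubit and $(N\log\frac1\epsilon)^{O(1)}$ classical states.

The exponents in both theorems are absolute constants. We prove the two upper bounds together.

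### B. A One-Sided Test

Use Section IV-A with $\eta=1/4$. For integers $a\ge0$ and $J\ge1$ with $a+2J<h$, set

$$j=a+J,\qquad\nu_a=\beta\rho^a,\qquad\nu=\nu_{a+J},\qquad Q=2J\beta\rho^{a+J}.$$

By regularity, $H$ vanishes.

*Lemma 7:* There is a test, using one qubit and $\rho^{O(1)}$ states, that reads a stream on a block $W$ of level $a+J$ and accepts with probability $A/Q$, where

$$u(W)-2\nu\le A\le2J\,u^+(W)+1 .$$

*Proof:* Choose $l$ uniformly from $a+1,\dots,a+J$, and run a detector on the level-$l$ blocks $V\subseteq W$. After each one, raise a flag with probability $\min(1,2Jd^+(V)/Q)$. Accept if the flag was ever raised.

Assume the conclusions of Lemma 3, and let $P_l$ be the sum of $2Jd^+(V)/Q$ at level $l$. By (3) and regularity, $P_l\le2Ju^+(W)/Q\le1$. Given $l$, the acceptance probability is between $P_l/2$ and $P_l$. Its average over $l$, multiplied by $Q$, therefore lies between $\sum_{V\subseteq W}d^+(V)$ and $2Ju^+(W)$. By (2), the first of these is at least $u(W)-\nu$.

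The failure event changes $A$ by at most $QT^{-4}\le1\le\nu$. □

### C. Proof of the Upper Bounds

For Theorem 3 it suffices to attain regret $\epsilon$ against any $N$ given constant predictions, using one qubit and $N(\log\frac N\epsilon)^{O(1)}$ classical states. We then apply this with accuracy $\epsilon/2$ and $N=N(\epsilon/2)$. This $N$ is $O(1/\epsilon)$, because each $\ell(b,\cdot)$ is 1-Lipschitz.

We first construct a machine $U_a$ for one time scale. It follows one expert throughout each block $W$ of level $a+J$, and uses Lemma 7 to decide whether to change at the end of $W$.

Fix a block $Y$ of level $a+2J$ and a best expert $e^*$ on $Y$. For $W\subseteq Y$ define

$$\operatorname{gap}(W)=\sum_{V\subseteq W,\ \text{level }a}\big(\text{loss of }e^*\text{ on }V-\mathcal L^*(V)\big).$$

We will find a potential $\Pi\in[0,4QN]$, depending on the current expert and on $e^*$, such that

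$$(\text{loss of }U_a\text{ on }W)-(\text{loss of }e^*\text{ on }W)+\mathbb E\,\Delta\Pi\le C\operatorname{gap}(W)+6N\nu.\tag{9}$$

Here $\Delta\Pi$ is the change over $W$. The constant is $C=4JN$ for Theorem 4 and $C=4J$ for Theorem 3.

*General experts.* At the start of $W$, draw a challenger $e'$ uniformly from $E$. Update both it and the current expert $e$ by $g$, and test the stream

$$u_t=\ell(f(e_t),x_t)-\ell(f(e'_t),x_t).$$

If the test accepts, the challenger replaces $e$. Let $\Pi=QN\,\mathbf 1\{e\ne e^*\}$.

If $e\ne e^*$, the challenger is $e^*$ with probability $1/N$. For that challenger, Lemma 7 gives $\mathbb E\Delta\Pi\le-A\le-u(W)+2\nu$, and $u(W)$ is the loss difference in (9).

If $e=e^*$, the loss difference is zero and every challenger has $u^+(W)\le\operatorname{gap}(W)$. Hence $\mathbb E\Delta\Pi\le N(2J\operatorname{gap}(W)+1)$. Both cases give (9).

*Constant predictions.* Keep only the predictions needed to form the lower envelope of the lines $\ell(b,\cdot)$. Order them as $b_1,b_2,\dots$ along the envelope. Then

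$$\ell(b_k,p)-\ell(b_{k+1},p)=\gamma_k(p-\pi_k),$$

where $0<\pi_1<\pi_2<\dots<1$, $\gamma_k>0$ and $\sum_k\gamma_k\le2$.

At $b_k$ the machine chooses a direction by a fair coin. To move up it tests the stream $x_t-\pi_k$, and to move down it tests $\pi_{k-1}-x_t$. It moves one step if the test accepts. A direction with no neighbor is ignored.

Let $e^*=b_{k^*}$. For $k>k^*$ put $\Gamma_k=\gamma_{k^*}+\dots+\gamma_{k-1}$. Define $\Pi(k)=2Q\sum_{k^*<i\le k}\Gamma_i$ for $k\ge k^*$, and symmetrically for $k<k^*$. Write $A_\uparrow$ and $A_\downarrow$ for the values of $A$ in the two tests. For $k>k^*$,

$$\mathbb E\Delta\Pi=\Gamma_{k+1}A_\uparrow-\Gamma_kA_\downarrow .$$

The loss difference in (9) is at most $\Gamma_k\sum_{t\in W}(\pi_{k-1}-x_t)\le\Gamma_kA_\downarrow+4\nu$.

On every block $V$, the loss of $b_{k^*}$ minus that of $b_{k+1}$ is at least $\Gamma_{k+1}\sum_{t\in V}(x_t-\pi_k)$. Hence $\Gamma_{k+1}A_\uparrow\le2J\operatorname{gap}(W)+2$, and (9) follows. The case $k<k^*$ is symmetric. At $k=k^*$ the last estimate applies in both directions.

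*Mixing the time scales.* Put

$$J=\lceil\log(N/\epsilon)\rceil+J_0,\qquad T=\lceil e^{C^4}\rceil,\qquad B=C\lceil\log(2\rho/\epsilon)\rceil,$$

where $J_0\ge8$ is a large absolute constant. Then $\rho=C^{O(1)}$. Also $2JB\ln\rho=O(C^3\ln C)$, so $2JB<h$.

Let $n\le T$. For $0\le k\le B$ define

$$\Delta_k=\mathcal L^*([1,n])-\sum_{V\text{ of level }2Jk}\mathcal L^*(V)\in[0,T].$$

Take $a=2Jk$ with $k<B$, and sum (9) over all $W$ and $Y$. On a regular partition, the cumulative regret of $U_a$ is at most

$$C(\Delta_k-\Delta_{k+1})-\Delta_{k+1},\tag{10}$$

plus an overhead of $6N\nu$ for each block $W$ and $4QN$ for each block $Y$. There are on average at most $2T\rho^{-i}$ blocks of level $i$. The expected overhead is thus at most

$$12NT\beta\rho^{-J/4}+16NJT\beta\rho^{-J}\le28\epsilon T/\rho .$$

The final machine initially draws $k\in\{0,\dots,B-1\}$, with probability proportional to $(1+1/C)^k$, and runs $U_{2Jk}$. With these weights the average of (10) telescopes, and is at most

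$$\frac{\Delta_0}{(1+1/C)^B-1}\le\frac{\epsilon T}\rho .$$

Including irregular partitions, the cumulative regret is at most $30\epsilon T/\rho$ for every $n\le T$. Lemma 1 gives asymptotic regret at most $120\epsilon\ln T/\rho+1/T\le\epsilon$.

The machine stores $k$, the current expert, a direction or a challenger, and one test. This takes one qubit, together with $NC^{O(1)}$ classical states for Theorem 3 and $N^2C^{O(1)}$ for Theorem 4. □

### D. Lower Bound and Consequences

*Proof of the lower bound in Theorem 3:* Let $R(U)\le\epsilon$. For each $p$, let $\sigma_p$ be a limit point of the time-averaged memory state under Bernoulli$(p)$ input. The prediction made from $\sigma_p$ has expected excess loss at most $\epsilon$. It is therefore $2\epsilon$-good for $p$ with probability at least $1/2$.

By convexity, each of the machine's finitely many predictions is $2\epsilon$-good on a closed, possibly empty, interval of values of $p$. These intervals cover $[0,1]$.

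Choose a subcover greedily. Start at $p_1=0$. Take the interval containing $p_i$ that reaches farthest to the right, and place $p_{i+1}$ just past its end, before any other endpoint. This gives a cover by $k\ge N(2\epsilon)$ intervals, and $k$ points no two of which lie in a common interval.

Let $F_i$ be the measurement operator of the event that the prediction is $2\epsilon$-good for $p_i$. These events are disjoint, so

$$k/2\le\sum_i\operatorname{tr}(F_i\sigma_{p_i})\le\sum_i\operatorname{tr}F_i\le K.\qquad\square$$

*Corollary 1:* As $K\to\infty$, the optimal asymptotic regret of a $K$-state quantum predictor satisfies the following bounds. The upper bounds use one qubit.

| Loss | Quantum lower bound | Quantum upper bound | Classical lower bound |
|---|---|---|---|
| 0–1 | $e^{-O(K)}$ | $e^{-K^{\Omega(1)}}$ | $\Omega(1/K)$ |
| Square-error, self-information | $\Omega(K^{-2})$ | $K^{-2}(\log K)^{O(1)}$ | $\Omega(1/K)$ |

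*Proof:* For the 0–1 loss, $N(\epsilon)\le2$. For the square-error loss, $N(\epsilon)=\Theta(\epsilon^{-1/2})$. Apply Theorems 2 and 3.

The lower-bound argument above did not use boundedness. For the self-information loss, Pinsker's inequality gives $N(\epsilon)=\Omega(\epsilon^{-1/2})$.

For the upper bound take $b_k=\sin^2(k\zeta)$, $1\le k\le N$, with $\zeta=\pi/(2N+2)$. Given $p=\sin^2\phi$ with $\phi\in[0,\pi/2]$, choose $k$ with $|\phi-k\zeta|\le\zeta$. Then

$$|p-b_k|\le\zeta(\sin2k\zeta+\zeta)\le4\zeta\sqrt{b_k(1-b_k)} .$$

The divergence in nats is at most $(p-b_k)^2/(b_k(1-b_k))\le16\zeta^2$. These predictions have losses $O(\log N)$. Rescale the loss and apply Section V-C with $\epsilon=N^{-3}$. □

Meron and Feder conjectured that a randomizing predictor loses no more to an adversary than to a random source. The lower bound in Theorem 3 uses only Bernoulli sources. The theorem thus gives a quantum form of that principle for every bounded binary loss, up to a constant factor in the regret and a polylogarithmic factor in $K$.

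*Corollary 2:* For the 0–1 loss and all $\epsilon$ below an absolute constant,

$$\log K_q(\epsilon)=\Theta\big(2^L+\log\log\tfrac1\epsilon\big)\quad\text{against order-}L\text{ Markov predictors},$$

$$\log K_q(\epsilon)=\Theta\big(S\log S+\log\log\tfrac1\epsilon\big)\quad\text{against deterministic }S\text{-state predictors}.$$

The proof is in Appendix II.

## VI. Conclusion and Summary

The $1/K$ limit on finite-memory universal prediction is a property of classical memory. With one qubit, a predictor of individual binary sequences needs little more memory than it takes to hold its prediction. With a constant number of qubits, almost optimal cumulative 0–1 regret takes doubly logarithmic memory.

Several questions remain open. For the 0–1 loss our bounds determine $\log K$ up to a constant factor, but $K$ only up to a power, which we have not tried to optimize. We do not know whether regret $e^{-\Theta(K)}$ is attainable. The machines of Section V may need very long sequences to converge, and a counterpart of Theorem 1 for many experts would be of interest. Our analysis also does not cover noisy qubits, or sequences chosen in response to the realized predictions.

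## Appendix I: Proof of Lemma 2

a) Average the square wave $\operatorname{sgn}\sin(\pi y/(2T))$ over shifts in $[-\nu,\nu]$. For $|y|\le T$ this gives

$$\frac{[y]_\nu}\nu=\sum_{k\text{ odd}}a_k\sin\omega_ky,\qquad\omega_k=\frac{k\pi}{2T},\qquad a_k=\frac4{\pi k}\cdot\frac{\sin\omega_k\nu}{\omega_k\nu}.$$

Since $|a_k|\le\frac4\pi\min(1/k,T/k^2)$, we have $\sum|a_k|\le2\ln T$. The terms with $k>T^2$ contribute at most $2/T$.

Draw $\rho^3$ independent frequencies. Each equals $\operatorname{sgn}(a_k)\omega_k$ with probability $|a_k|/(2\ln T)$ for odd $k\le T^2$, and is zero otherwise. Let $F(y)$ be $2\ln T$ times the empirical mean of $\sin\omega y$. By Hoeffding's inequality, for fixed $y$,

$$\Pr\{|F(y)-\mathbb EF(y)|>1/(2D)\}\le2\exp\big(-\rho^3/(32D^2\ln^2T)\big)\le T^{-4}.$$

Hence some choice of frequencies has deviation at most $1/(2D)$ throughout a grid of spacing $T^{-2}$ in $[-T,T]$. The function $F$ is $4T\ln T$-Lipschitz, and $[y]_\nu/\nu$ is 1-Lipschitz. So $|F(y)-[y]_\nu/\nu|\le1/D$ on all of $[-T,T]$. The probe draws uniformly from this fixed list.

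b) Put $z=y/(2\lambda)$, so that $|z|\le1/2$. The arcsine series gives

$$z=\sum_{k\ge0}a_k'\sin^{2k+1}z,\qquad a_k'>0,\qquad\sum_ka_k'=\pi/2<2 .$$

The terms with $k>3\log T$ total at most $T^{-6}$ in absolute value. Each $\sin^{2k+1}z$ is a combination of the functions $\sin lz$, $1\le l\le2k+1$, whose coefficients have absolute sum 1. The truncated series therefore equals $2\,\mathbb E\sin lz$ for a random integer $l$ with $|l|\le6\log T+1$. Take $\omega=l/(2\lambda)$. The error is at most $2\lambda T^{-6}\le T^{-4}$. □

## Appendix II: Proof of Corollary 2

Under the 0–1 loss, reference predictors may be taken to have outputs in $\{0,1\}$. The upper bounds follow from Theorem 4 with $N=2^{2^L+L}$ and $N=2^SS^{2S+1}$. Both classes contain the constants, so Theorem 2 gives the term $\log\log\frac1\epsilon$ in the lower bounds. It remains to prove the other term for large $L$ and $S$, assuming $\epsilon\le1/40$.

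Let $\mathcal W\subseteq\{0,1\}^\tau$. Suppose that for each $x\in\mathcal W$ the class predicts the periodic sequence $xxx\cdots$ with error frequency at most $\alpha$. Let $\alpha+\epsilon<\alpha'<1/2$, and let $h_2$ be the binary entropy. We claim that $R(U)\le\epsilon$ implies

$$K\ge\Big(1-\frac{\alpha+\epsilon}{\alpha'}\Big)\,|\mathcal W|\,2^{-\tau h_2(\alpha')}.\tag{11}$$

Let $\sigma_x$ be a limit point of the average memory state at the starts of the periods. Started in $\sigma_x$, the machine makes at most $\alpha'\tau$ errors on $x$ with probability at least $1-(\alpha+\epsilon)/\alpha'$. Since $\sigma_x$ is dominated by the identity, starting in the maximally mixed state reduces this probability by a factor of at most $K$.

From any fixed starting state, the errors on a uniformly random word are independent fair bits. So the probabilities from the maximally mixed state sum, over all $x\in\{0,1\}^\tau$, to at most $2^{\tau h_2(\alpha')}$. This proves (11).

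For Markov predictors let $\tau=2^L$. Let $\mathcal W$ consist of the words that contain every $L$-bit string exactly once cyclically. There are $2^{\tau/2}$ of them [21], and $\alpha=0$. Taking $\alpha'=1/20$ gives $\log K=\Omega(2^L)$.

For $S$-state predictors let $k=\lfloor\log(S/3)\rfloor$ and $\tau=2k2^k$. A word of $\mathcal W$ lists all $k$-bit addresses in any order, each followed by $k$ arbitrary data bits. Thus

$$|\mathcal W|=(2^k)!\,2^{k2^k}\ge2^{\tau(1-1/k)}.$$

A reference machine stores the part of the address read so far, predicting 0 meanwhile. It then jumps to a state that holds the data bits still to come. It has fewer than $3\cdot2^k\le S$ states, and its error frequency is $\alpha=1/4$. Taking $\alpha'=1/3$ gives $\log K=\Omega(S\log S)$. □
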